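\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\thetamax}{\theta_{\max}}
\newcommand{\thetamin}{\theta_{\min}}
\newcommand{\thetaave}{\theta_{\textup{ave}}}
\newcommand{\Vf}{\mathcal{V}_{\textup{f}}}
\newcommand{\Vp}{\mathcal{V}_{\textup{p}}}
\newcommand{\one}{\mathbf{1}_{n}}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\interior}{int}

\begin{document}

\title{A short proof that social power converges\\ when all individuals are stubborn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits two models of social power studied by Tian, Jia, Mirtabatabaei, Wang, Friedkin and Bullo, one over issue sequences and one over a single issue. For groups in which every susceptibility is below $1$ and at least one is positive, those authors bounded the equilibrium social power. They proved uniqueness and exponential convergence when the susceptibilities also lie below certain thresholds. We give a shorter proof that treats both models with one entrywise inequality and uses no derivatives. It rests on the fact that each column of the total influence matrix has its largest entry on the diagonal. The proof does not need the thresholds, so it also establishes the conjecture of those authors. The uniqueness part of that conjecture was already known; the convergence part is, to our knowledge, new.
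\end{abstract}

\begin{IEEEkeywords}
Social power, Friedkin-Johnsen model, reflected appraisal, stubbornness, exponential convergence
\end{IEEEkeywords}

\section{Introduction}\label{s1}

\paragraph*{Problem description and motivation}
Under reflected appraisal, the weight that individuals give to their own opinions equals the influence that they have had on the group. Tian et al.~\cite{T} coupled this rule with the Friedkin-Johnsen (FJ) opinion dynamics, in which individual $i$ has a susceptibility $\theta_i$. Their main result concerns arbitrary networks with all $\theta_i<1$ and some $\theta_i>0$. It says that an equilibrium social power exists and obeys explicit bounds, and that, provided
\begin{equation}\label{threshold}
\thetamax<\frac{n}{n+2(1+n\thetaave-\thetamin)},
\end{equation}
it is unique and attracts every trajectory over issue sequences exponentially fast \cite[Theorems 1 and 4]{T}. Over a single issue, they prove convergence for $\thetamax<1/2$ \cite[Theorem 6]{T}. On the basis of simulations, they conjecture that neither threshold is needed \cite[Conjecture 1]{T}. Our purpose is to prove these three theorems by a simpler argument, which turns out to prove the conjecture too.

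\paragraph*{Literature review}
The FJ model \cite{FJ} adds attachment to initial opinions to DeGroot's averaging rule \cite{DG}. Friedkin \cite{F} formalized reflected appraisal, and Jia et al.~\cite{J} analyzed it for groups without stubbornness, in what is now called the DeGroot-Friedkin (DF) model. Ye et al.~\cite{Y} proved exponential convergence of the DF model on strongly connected non-star networks, by estimating a Jacobian in a $1$-norm with weights $1/(1-x_i)$. Stubborn individuals were brought into the model in \cite{M} and \cite{T}.

The proof in \cite{T} differentiates the social power map, bounds the $1$-norm of its Jacobian, applies the mean value inequality, passes to the boundary of the simplex by a limit, and invokes Banach's theorem. The single-issue model requires a second Jacobian, of size $n^2\times n^2$. The closest later work is by Tian, Fontan, Kawano, Zhang, Kashima and Johansson \cite[Theorem 1]{P}. They proved uniqueness without \eqref{threshold}, by relating the inverse matrix of the FJ model to partially stubborn paths and cycles in the network. Their new convergence theorems concern a different system, which describes perceived social power.

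We borrow three ingredients. The diagonal property in Lemma~\ref{L1} is a classical fact about inverses of diagonally dominant matrices \cite{O}, \cite[Section 2.5]{HJ}; for FJ models it appears in \cite{DV} and \cite[Lemma 2]{S}. The factorization \eqref{factor}, and the factors $1/(1-x_i)$ that come with it, are familiar from the DF model \cite{J}, \cite{Y}. The bounds on the equilibrium are read from the fixed point equation, as in \cite{T}.

\paragraph*{Contributions}
First, we replace both Jacobian computations with one subtraction. We compare the matrix of influences with its value at an equilibrium, and find that each new error is a convex combination of old errors and of a term strictly smaller than any nonzero error in social power (Lemma~\ref{L2}). Uniqueness and the two convergence theorems then take a few lines each. No calculus and no analysis of paths or cycles is involved. The only outside theorem is Brouwer's, which supplies existence, as Schauder's does in \cite{T}.

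Second, the argument works for every $\thetamax<1$. Theorems~\ref{T1}, \ref{T2} and \ref{T3} below therefore contain Theorems 1, 4 and 6 of \cite{T} and prove its Conjecture 1. They also give convergence rates that can be bounded in terms of $\thetamax$ alone.

\paragraph*{Paper organization}
Section~\ref{s2} recalls the models. Sections~\ref{s3} and \ref{s4} treat equilibria and convergence, and Section~\ref{s5} concludes. The appendices contain the proofs.

\paragraph*{Notations}
We write $\one$ for the vector of ones, $I_n$ for the identity matrix, and $\diag(x)$ for the diagonal matrix with diagonal $x$. The set of probability vectors in $\mathbb{R}^n$ is $\Delta_n$, and $\interior\Delta_n$ consists of those with positive entries. A matrix is row-stochastic if its rows are probability vectors. For matrices as well as vectors, $\norm{\cdot}$ is the \emph{largest absolute value of an entry}. Averaging does not increase this norm: if $E\in\mathbb{R}^{n\times n}$ and $P$ is row-stochastic, then
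\begin{equation}\label{avg}
\norm{PE}\leq\norm{E},\qquad \norm{E^{T}\one/n}\leq\norm{E}.
\end{equation}

\section{Modeling}\label{s2}

Both models are taken from \cite{T}. A group is described by a relative interaction matrix $C\in\mathbb{R}^{n\times n}$ and by susceptibilities $\Theta=\diag(\theta_1,\dots,\theta_n)$, whose minimum, mean and maximum are $\thetamin$, $\thetaave$ and $\thetamax$. The fully stubborn individuals form the set $\Vf=\{i\mid\theta_i=0\}$, and the partially stubborn ones form $\Vp=\{i\mid\theta_i>0\}$. We keep the standing hypotheses of \cite{T} throughout.

\begin{assumption}\label{A}
The group has $n\geq2$ members, $C$ is row-stochastic with zero diagonal, $0\leq\theta_i<1$ for all $i$, and $\Vp$ is nonempty.
\end{assumption}

Self-weights $x\in\Delta_n$ determine the row-stochastic matrix $W(x)=\diag(x)+(I_n-\diag(x))C$. Equivalently,
\begin{equation}\label{factor}
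I_n-W(x)=(I_n-\diag(x))(I_n-C).
\end{equation}

\subsection{The model over issue sequences}

For fixed $x$, the FJ dynamics of the opinions is $y(k+1)=\Theta W(x)y(k)+(I_n-\Theta)y(0)$. The nonnegative matrix $\Theta W(x)$ has row sums at most $\thetamax<1$, so $(I_n-\Theta W(x))^{-1}=\sum_{k\geq0}(\Theta W(x))^k$ exists and is nonnegative. The opinions tend to $V(x)y(0)$, where the \emph{total influence matrix}
\begin{equation}\label{Vdef}
V(x)=(I_n-\Theta W(x))^{-1}(I_n-\Theta)
\end{equation}
is the unique solution of
\begin{equation}\label{Veq}
V=\Theta W(x)V+I_n-\Theta.
\end{equation}
It is continuous in $x$, and it is row-stochastic because $(I_n-\Theta W(x))\one=(I_n-\Theta)\one$. The social power of individual $i$ is the mean of column $i$.

\begin{definition}
(Model over issue sequences) Starting from any $x(0)\in\Delta_n$, social power evolves over the issues $s=0,1,\dots$ by
\begin{equation}\label{seq}
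x(s+1)=F(x(s)),\qquad F(x)=V(x)^{T}\one/n.
\end{equation}
\end{definition}

\subsection{The model over a single issue}

Here the self-weights are revised after every exchange of opinions. The matrix $U(k)$ below maps the initial opinions to the opinions at time $k$.

\begin{definition}
(Model over a single issue) Starting from $U(0)=I_n$ and any $x(0)\in\Delta_n$, the state evolves for $k=0,1,\dots$ by
\begin{equation}\label{single}
\begin{cases}
U(k+1)=\Theta W(x(k))U(k)+I_n-\Theta,\\
x(k+1)=U(k+1)^{T}\one/n.
\end{cases}
\end{equation}
\end{definition}

The states of \eqref{single} are the pairs $(U,x)$ with $U$ row-stochastic and $x\in\Delta_n$. The update preserves both properties.

\section{Equilibrium analysis}\label{s3}

\subsection{Comparison with an equilibrium}

The first lemma says that an individual's initial opinion weighs more in that individual's own final opinion than in anyone else's.

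\begin{lemma}\label{L1}
(Self-influence exceeds social power) Under Assumption~\ref{A}, let $x\in\Delta_n$ and $V=V(x)$. Then $V_{ii}\geq1-\theta_i$ for all $i$, and $V_{ji}\leq\theta_jV_{ii}$ for all $j\neq i$. Consequently,
\begin{equation*}
(1-\theta_i)/n\leq F_i(x)<V_{ii}\leq1.
\end{equation*}
\end{lemma}

Brouwer's theorem states that a continuous map of a nonempty compact convex subset of $\mathbb{R}^n$ into itself has a fixed point. Hence $F$ has a fixed point in $\Delta_n$. Choose any one, call it $x^*$, and set
\begin{equation}\label{lambda}
V^*=V(x^*),\qquad \lambda=\max_i\frac{1-V^*_{ii}}{1-x^*_i}.
\end{equation}
Lemma~\ref{L1} gives $x^*_i<V^*_{ii}\leq1$, and so $0\leq\lambda<1$.

\begin{lemma}\label{L2}
(One-step error bound) Under Assumption~\ref{A}, let $x\in\Delta_n$, $U\in\mathbb{R}^{n\times n}$ and $U^{+}=\Theta W(x)U+I_n-\Theta$. Then
\begin{multline}\label{key}
\norm{U^{+}-V^*}\\
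\leq\max_i\big\{\theta_i\norm{U-V^*}+(1-\theta_i)\lambda\norm{x-x^*}\big\}.
\end{multline}
In particular,
\begin{equation}\label{shrink}
\norm{F(x)-x^*}\leq\norm{V(x)-V^*}\leq\lambda\norm{x-x^*}.
\end{equation}
\end{lemma}

\begin{remark}
A change in the self-weights acts on the update through the matrix $\Theta(I_n-C)V$. For a general row-stochastic $V$, the entries in row $i$ of this matrix are at most $\theta_i$ in absolute value, which leads to the factor $2\thetamax$ in the proof of \cite[Theorem 6]{T}. Lemma~\ref{L2} measures only the distance to an equilibrium, so it needs this matrix only at $V=V^*$. There the same entries are at most $(1-\theta_i)\lambda$ in absolute value. This is why no threshold appears.
\end{remark}

\subsection{Equilibrium social power with general topology}

\begin{theorem}\label{T1}
(Existence, uniqueness and bounds) Under Assumption~\ref{A}, $x^*$ is the only equilibrium of \eqref{seq}, and $(V^*,x^*)$ is the only equilibrium of \eqref{single}. Moreover:
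\begin{enumerate}[label=(\alph*)]
\item $x^*\in\interior\Delta_n$;
\item each $i\in\Vf$ has $x^*_i\geq1/n$, with equality exactly when $C_{ji}=0$ for all $j\in\Vp$;
\item each $i\in\Vp$ has $x^*_i>(1-\theta_i)/n$, and also $x^*_i<1/n$ when $C_{ji}=0$ for all $j\in\Vp$;
\item $x^*_i<1/n+\thetaave$ for all $i$.
\end{enumerate}
\end{theorem}

This is \cite[Theorem 1]{T} without condition \eqref{threshold}. As noted above, uniqueness in this generality is due to \cite{P}.

\section{Convergence analysis}\label{s4}

\subsection{Convergence over issue sequences}

Iterating \eqref{shrink} proves the following theorem, which is \cite[Theorem 4]{T} without condition \eqref{threshold}.

\begin{theorem}\label{T2}
(Exponential convergence over issue sequences) Under Assumption~\ref{A}, every trajectory of \eqref{seq} satisfies
\begin{equation*}
\norm{x(s)-x^*}\leq\lambda^{s}\norm{x(0)-x^*},\qquad s\geq0,
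\end{equation*}
where $\lambda<1$ is given by \eqref{lambda}.
\end{theorem}

\subsection{Convergence over a single issue}

Iterating \eqref{key} instead gives \cite[Theorem 6]{T} without the condition $\thetamax<1/2$.

\begin{theorem}\label{T3}
(Exponential convergence over a single issue) Under Assumption~\ref{A}, every trajectory of \eqref{single} satisfies
\begin{equation*}
\max\big\{\norm{U(k)-V^*},\norm{x(k)-x^*}\big\}\leq\mu^{k},\qquad k\geq0,
\end{equation*}
where $\mu=\thetamax+(1-\thetamax)\lambda<1$.
\end{theorem}

\subsection{The conjecture and the rates}

Conjecture 1 of \cite{T} asserts that, under Assumption~\ref{A}, social power in both models converges exponentially to a unique equilibrium determined by $C$ and $\Theta$. Since $F$ involves no other data, Theorems~\ref{T1}--\ref{T3} prove it. In particular, convergence on star networks, which \cite{T} treats separately, needs no further argument. The rates can be bounded without knowing $x^*$, $C$ or $n$.

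\begin{corollary}\label{C1}
(Rates independent of the network) Under Assumption~\ref{A},
\begin{equation*}
\lambda\leq1-\tfrac12(1-\thetamax)^2,\qquad \mu\leq1-\tfrac12(1-\thetamax)^3.
\end{equation*}
\end{corollary}

\paragraph*{An example in which $\lambda$ is exact}
Take $n=2$ and $\theta_1=\theta_2=\theta\in(0,1)$. Both rows of $W(x)$ equal $x^T$, so $V(x)=\theta W(x)+(1-\theta)I_2$ and $F(x)=\theta x+(1-\theta)\mathbf{1}_2/2$. Then $x^*=\mathbf{1}_2/2$, $V^*_{ii}=1-\theta/2$ and $\lambda=\theta$. The estimate of Theorem~\ref{T2} holds with equality on every trajectory.

\section{Conclusions}\label{s5}

When every individual is stubborn, self-influence exceeds social power. At an equilibrium this says that $\lambda<1$, and one entrywise estimate then gives uniqueness and exponential convergence in both models, on every network. The argument compares trajectories with a fixed equilibrium, so it does not address interaction matrices or susceptibilities that change over time.

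\appendices

\section{Proof of Lemma \ref{L1}}

Let $m$ be the largest entry in column $i$ of $V$. By \eqref{Veq}, $m\geq V_{ii}\geq1-\theta_i>0$, while for $j\neq i$,
\begin{equation*}
V_{ji}=\theta_j\,(W(x)V)_{ji}\leq\theta_jm<m.
\end{equation*}
So $m=V_{ii}$, and the other $n-1\geq1$ entries of the column lie in $[0,V_{ii})$. The column mean $F_i(x)$ is therefore at least $V_{ii}/n$ and less than $V_{ii}$. Finally, $V_{ii}\leq1$ because $V$ is row-stochastic. \qed

\section{Proof of Lemma \ref{L2}}

Write $W^*=W(x^*)$, and let $D$ be the diagonal matrix with $D_{ii}=(x_i-x^*_i)/(1-x^*_i)$. Equations \eqref{factor} and \eqref{Veq} give, respectively,
\begin{align*}
W(x)-W^*&=D(I_n-W^*),\\
\Theta(I_n-W^*)V^*&=(I_n-\Theta)(I_n-V^*).
\end{align*}
Subtract $V^*=\Theta W^*V^*+I_n-\Theta$ from the definition of $U^{+}$. Since diagonal matrices commute,
\begin{align*}
&U^{+}-V^*\\
&\quad=\Theta W(x)(U-V^*)+\Theta(W(x)-W^*)V^*\\
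&\quad=\Theta W(x)(U-V^*)+(I_n-\Theta)D(I_n-V^*).
\end{align*}
By \eqref{avg}, $\norm{W(x)(U-V^*)}\leq\norm{U-V^*}$. As $V^*$ is row-stochastic, no entry in row $i$ of $I_n-V^*$ exceeds $1-V^*_{ii}$ in absolute value, so $\norm{D(I_n-V^*)}\leq\lambda\norm{x-x^*}$. Reading the last display row by row gives \eqref{key}.

Now take $U=V(x)$, so that $U^{+}=U$ by \eqref{Veq}. For an index $i$ attaining the maximum, \eqref{key} becomes
\begin{equation*}
(1-\theta_i)\norm{V(x)-V^*}\leq(1-\theta_i)\lambda\norm{x-x^*}.
\end{equation*}
Dividing by $1-\theta_i>0$ gives the second inequality in \eqref{shrink}. The first follows from \eqref{avg}, because $F(x)-x^*=(V(x)-V^*)^T\one/n$. \qed

\section{Proof of Theorem \ref{T1}}

If $F(x)=x$, then \eqref{shrink} reads $\norm{x-x^*}\leq\lambda\norm{x-x^*}$, so $x=x^*$. By \eqref{Veq}, a pair $(U,x)$ is an equilibrium of \eqref{single} exactly when $U=V(x)$ and $x=F(x)$, that is, when it equals $(V^*,x^*)$.

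Lemma~\ref{L1} gives $0<x^*_i<1$, which proves (a).

By \eqref{Vdef}, the equation $x^*=F(x^*)$ can be written as $(I_n-W(x^*)^T\Theta)(I_n-\Theta)^{-1}x^*=\one/n$. Its $i$-th row is $\rho_ix^*_i=1/n+\sigma_i$, where
\begin{equation*}
\rho_i=\frac{1-\theta_ix^*_i}{1-\theta_i},\qquad
\sigma_i=\sum_{j\in\Vp}C_{ji}\frac{\theta_jx^*_j(1-x^*_j)}{1-\theta_j}.
\end{equation*}
By (a), $\sigma_i\geq0$, with equality exactly when $C_{ji}=0$ for all $j\in\Vp$. If $i\in\Vf$, then $\rho_i=1$, which gives (b). If $i\in\Vp$, then $1<\rho_i<1/(1-\theta_i)$, which gives (c).

For (d), use $\sum_jx^*_j=1$ to write
\begin{equation*}
\frac1n+\thetaave-x^*_i=\frac{\theta_i}{n}+\sum_{j\neq i}\Big(x^*_j-\frac{1-\theta_j}{n}\Big).
\end{equation*}
The right side has one term for each individual. By (b) and (c), every term is nonnegative, and the terms of the individuals in $\Vp\neq\emptyset$ are positive. \qed

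\section{Proof of Theorem \ref{T3}}

Let $e(k)=\max\{\norm{U(k)-V^*},\norm{x(k)-x^*}\}$. By \eqref{avg}, $\norm{x(k+1)-x^*}\leq\norm{U(k+1)-V^*}$. Hence \eqref{key} gives
\begin{equation*}
e(k+1)\leq\max_i\{\theta_i+(1-\theta_i)\lambda\}\,e(k)=\mu\,e(k).
\end{equation*}
The entries of $U(0)$, $V^*$, $x(0)$ and $x^*$ lie in $[0,1]$, so $e(0)\leq1$. \qed

\section{Proof of Corollary \ref{C1}}

Let $i$ attain the maximum in \eqref{lambda}. By Lemma~\ref{L1},
\begin{align*}
1-\lambda&=\frac{V^*_{ii}-x^*_i}{1-x^*_i}\geq V^*_{ii}-x^*_i=\frac1n\sum_{j\neq i}(V^*_{ii}-V^*_{ji})\\
&\geq\frac{n-1}{n}(1-\thetamax)V^*_{ii}\geq\frac12(1-\thetamax)^2.
\end{align*}
The bound on $\mu$ follows from $1-\mu=(1-\thetamax)(1-\lambda)$. \qed

\end{document}
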